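# Dependent Randomized Rounding: Tight Bounds on Edge Visits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pipage algorithms round the edge weights of a bipartite graph by shifting weight around cycles. Doerr, Künnemann and Wahlström (ALENEX 2011) measure such algorithms by their number of *edge visits*, the total length of the cycles used. For $n$ vertices, $m\ge 2n$ edges and $\ell$-bit weights, their hybrid algorithm makes $O(m\min\{n,\ell\})$ visits. We determine how far this can be improved.

Among pipage algorithms in which every step preserves the weights in expectation, the optimal worst-case number of visits is
$$\Theta\Big(m+\frac{m\min\{\ell,\log n\}}{\log(m/n)}+n\min\{\ell,\log^2 n\}\Big).$$
The same holds if no step may increase a given linear cost. The lower bound allows arbitrary cycles and step sizes, chosen with unlimited computation. In particular, such algorithms need $\Omega(n\log^2 n)$ visits for some fractional perfect matchings of maximum degree three.

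If the steps are subject to neither restriction, the optimum is given by the same formula without its last term.

## 1 Introduction

Randomized rounding, which goes back to Raghavan and Thompson [13], turns a fractional vector into a random integral vector with the same expectation. In assignment and scheduling problems the entries are the edge weights of a bipartite graph, and the total weight at each vertex has to be maintained. The entries can then no longer be rounded independently. The standard remedy is the pipage step of Ageev and Sviridenko [1], which raises and lowers the weights alternately along a cycle. We ask how much work is unavoidable when a rounding is assembled from such steps.

**1.1 The Cost of Dependent Rounding.** The edge-based approach of Gandhi, Khuller, Parthasarathy and Srinivasan [9] makes one weight integral in each step and takes time $O(mn)$. The bit-wise approach of Doerr [5] removes one binary digit of all weights at a time and takes time $O(m\ell)$. Doerr, Künnemann and Wahlström [6] combined them into a hybrid with the guarantee $O(m\min\{n,\ell\})$.

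To compare the three methods independently of the machine, [6] counts how often an edge weight is changed. The experiments there show that this count depends strongly on which cycles are used. The authors also point out that the bound $O(mn)$ pessimistically charges $n$ for every cycle. This raises the question of what the best choice of cycles and step sizes can achieve.

Two lines of work come closest to this question. Kang and Payor [11] implement maximal pipage steps in total time $O(m\log(n^2/m))$. They use dynamic trees to update a cycle without walking along it, so their result does not bound the lengths of the cycles.

The second line concerns short cycle bases. For generic real weights, the cycles used must span the cycle space. Every graph with $m\ge2n$ has a cycle basis of total length $O(m\log n/\log(m/n))$, and graphs of large girth show that this is optimal; see [14] and the survey [12]. This gives a lower bound for real weights. It says nothing about weights with few bits, and it cannot exceed $n\log n$ on sparse graphs. We know of no stronger lower bound.

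**1.2 Our Work.** We determine the worst-case number of edge visits up to a constant factor, for $2n\le m\le n^2/4$ and all $\ell\ge1$. Real weights are included as $\ell=\infty$. With logarithms to base two, put
$$D=\frac mn,\qquad A=m+\frac{m\min\{\ell,\log n\}}{\log D},\qquad B=n\min\{\ell,\log^2 n\}.$$

Call an algorithm *unbiased* if each of its steps preserves the weights in expectation. The three randomized algorithms above are unbiased. For this class the answer is $\Theta(A+B)$ (Theorems 2.2 and 3.4). The answer is the same when no step may increase a linear cost given with the input. The algorithm attaining the bound keeps the negative correlation property of [9] and can be derandomized as in [6].

For arbitrary sequences of pipage steps the answer is $\Theta(A)$ (Theorems 3.2 and 4.1). Thus on sparse graphs with real weights, unbiased steps cost an extra factor of $\Theta(\log n)$ in the worst case.

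The bounds show where the existing algorithms can be improved.

- If $m=O(n)$ and $\ell\le\log^2 n$, the bit-wise and hybrid approaches are already worst-case optimal among unbiased algorithms.
- For larger $\ell$ the optimum stops growing. The hybrid approach can still be forced to make $\Omega(n\min\{\ell,m\})$ visits, however it selects its cycles (Proposition 3.5).
- If $m\ge n^{1+\delta}$ for a fixed $\delta>0$, then $O(m)$ visits suffice even for real weights.

The main construction is the one for the term $B$. It is a long cycle with up to $\Theta(\log n)$ levels of chords, whose weights lie on widely separated scales. The cycle basis bound guarantees many short cycles in this graph. However, an unbiased algorithm can move only a tiny amount around a cycle that contains a light chord. We show that it must therefore spend $\Omega(n\log n)$ visits on every level separately.

All our bounds concern edge visits. The upper bounds do not charge for finding the cycles, which takes polynomial time. The lower bounds apply to running time only if steps are carried out edge by edge. In particular, on sparse graphs no unbiased implementation of this kind can match the $O(n\log n)$ operations of [11].

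## 2 Algorithms with Few Edge Visits

Let $G=(V_1\dot\cup V_2,E)$ be a simple bipartite graph with at most $n$ vertices and at most $m$ edges. Throughout, $2n\le m\le n^2/4$ and $n$ is sufficiently large. The weights $x\in[0,1]^E$ have *$\ell$ bits* if $2^\ell x$ is integral. Let $E_v$ be the set of edges at $v$. The *degree* of a vector $z\in\mathbb R^E$ at $v$ is $d_z(v)=\sum_{e\in E_v}z_e$.

An *instance* is a pair $(G,x)$ in which all degrees $d_x(v)$ are integral. For the upper bounds this is no restriction. The preprocessing of [6, Section 2.3] makes the degrees integral by adding two vertices and $O(n)$ edges, and it does not increase $\ell$. With integral degrees, no vertex has exactly one fractional edge. Hence the fractional edges, if there are any, contain a cycle, and the path steps of [1, 9] do not arise.

**Pipage steps.** For a simple cycle $C$, let $\chi_C$ be alternately $+1$ and $-1$ along $C$ and zero elsewhere. A *step* replaces the current vector $z$ by $z+\varepsilon\chi_C$, where $C$ is any cycle of $G$ and $\varepsilon$ is any real number that keeps the vector in $[0,1]^E$. It preserves all degrees and makes $|C|$ *visits*. A *run* is a sequence of steps leading from $x$ to an integral vector. Our algorithms use only cycles of fractional edges, but the lower bounds do not assume this.

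A randomized algorithm is *unbiased* if the expected change in each step, conditioned on the earlier steps, is zero. For $c\in\mathbb R^E$, a run is *$c$-monotone* if no step increases $c\cdot z$.

In this section, the algorithm always names a cycle and *offers* two values $\varepsilon_1<0<\varepsilon_2$. We bound the number of visits whichever offers are taken, and discuss the choice in Section 2.4.

**2.1 The Edge-based Approach with Shortest Cycles.** The *cycle rank* of a graph is the number of edges outside a spanning forest. We need two known estimates. The first is the Moore bound, and a sharper form of the second is in [3].

LEMMA 2.1. *(a) A multigraph with at most $p$ vertices, $p\ge2$, and with $k\ge2p$ edges has a cycle of length $O(1+\log p/\log(k/p))$.*

*(b) A graph with at most $n$ vertices and cycle rank $r$, where $1\le r\le2n$, has a cycle of length $O((n/r)\log(2r))$.*

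*Proof.* (a) Loops and parallel edges give cycles, so assume there are none. Repeatedly deleting vertices of degree at most $k/p$ leaves a nonempty graph of minimum degree greater than $k/p$. Until it closes a cycle, a breadth-first search in this graph branches by a factor of at least $\lfloor k/p\rfloor\ge\sqrt{k/p}$.

(b) We may assume $r\ge4$. After adding bridges, we may also assume that the graph is connected. Put $t=\lceil4n/r\rceil$. From a rooted spanning tree, cut off subtrees of height exactly $t$ as long as possible. This gives at most $n/t+1\le r/2$ pieces, each of diameter at most $2t$. Contract the pieces. By (a), the $r$ non-tree edges now contain a cycle of length $O(\log r)$. It expands to a cycle of length $O(t\log r)$. ∎

Now take in each step a shortest cycle of fractional edges, and offer the two extreme feasible values of $\varepsilon$. Either offer makes a weight integral, and neither increases the number of bits. By Lemma 2.1(a), the cost of getting below $2n$ fractional edges is
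$$\sum_{k=2n}^{m}O\Big(\frac{\log n}{\log(k/n)}\Big)=O(\log n)\Big(\sqrt{mn}+\frac{2m}{\log D}\Big)=O\Big(\frac{m\log n}{\log D}\Big).\tag{1}$$
Here we split the sum at $k=\sqrt{mn}=m/\sqrt D$. Each further step lowers the cycle rank of the graph of fractional edges. By Lemma 2.1(b), the remaining cost is
$$\sum_{r=1}^{2n}O\Big(\frac nr\log(2r)\Big)=O(n\log^2n).\tag{2}$$
A similar sum appears in the decongestion lemma of Freedman and Hastings [8].

**2.2 A Digit-wise Approach.** Suppose that all entries of a vector are multiples of $u$ and all its degrees are multiples of $2u$. Then every vertex meets an even number of edges carrying odd multiples of $u$, so these edges split into cycles. A step with $\varepsilon=\pm u$ on each cycle moves each such entry to an adjacent multiple of $2u$. We call this a *bit round*. The approach of [5] consists of $\ell$ bit rounds.

In a denser graph we can remove $b=\max\{1,\lfloor\frac12\log D\rfloor\}$ bits with only $3m$ visits. Note that $b=\Omega(\log D)$ and $b2^b\le D$.

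Let all weights be multiples of $2^{-j}$, where $j\ge1$, and put $\delta=2^{-\max\{j-b,0\}}$. Classify the edges by their weight modulo $\delta$. There are fewer than $2^b$ nonzero residues. While some nonzero residue $\rho$ is shared by at least $n$ edges, take a cycle among these edges and offer
$$\varepsilon=\pm\min\{\rho,\delta-\rho\}.$$
Every weight stays between the two multiples of $\delta$ that enclose it, so the step is feasible. Under either offer, at least half of the weights on the cycle become multiples of $\delta$. These are not touched again in this phase, so the loop makes at most $2m$ visits.

Afterwards, fewer than $2^bn$ edges have a nonzero residue. At most $b$ bit rounds turn their weights into multiples of $\delta$, with at most $b2^bn\le m$ visits. Repeating the phase rounds all weights with at most
$$3m\lceil\ell/b\rceil=O\Big(m+\frac{m\ell}{\log D}\Big)\tag{3}$$
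visits.

**2.3 Combining the Two.** If $\ell\le\log n$, we use the digit-wise approach, and (3) is $O(A)$. Otherwise we use shortest cycles until fewer than $2n$ fractional edges remain, which costs $O(A)$ by (1). If $\ell\le\log^2n$, we finish with $\ell$ bit rounds at cost at most $2n\ell$. If $\ell>\log^2n$, we finish with shortest cycles at cost (2). This proves the following.

THEOREM 2.2. *Every instance with $\ell$-bit weights can be rounded with $O(A+B)$ visits by an algorithm that offers a positive and a negative value of $\varepsilon$ in each step. The bound holds whichever offers are taken.*

**2.4 Randomization and Derandomization.** Taking $\varepsilon_1$ with probability $\varepsilon_2/(\varepsilon_2-\varepsilon_1)$, and $\varepsilon_2$ otherwise, gives an unbiased algorithm. Always taking an offer that does not increase $c\cdot z$ gives a $c$-monotone run.

The usual guarantees follow from the usual argument [4, 6, 9]. Let $S\subseteq E_v$ and $P(z)=\prod_{e\in S}f_e(z_e)$. Assume that the $f_e$ are affine, nonnegative on $[0,1]$, and either all nondecreasing or all nonincreasing. A step changes at most two weights in $S$, and if it changes two, they move in opposite directions. Hence $P(z+\varepsilon\chi_C)$ is concave in $\varepsilon$.

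The output $y$ of the unbiased algorithm therefore satisfies $\mathbb E P(y)\le P(x)$. With $f_e(t)=t$ and with $f_e(t)=1-t$, this is negative correlation in $E_v$. The classical pessimistic estimator for the rounding errors in subsets of the sets $E_v$ is a nonnegative combination of such products. So one of the two offers does not increase it, and the derandomization of [6] applies with the same error bounds.

## 3 Lower Bounds

**3.1 Counting Short Runs.** Since step sizes are real numbers, we cannot count runs directly. We count lists of cycles instead, and bound the number of inputs that one list can serve. Distances between vectors are in the maximum norm.

LEMMA 3.1. *(a) In a graph with at most $p$ vertices and maximum degree at most $\Delta$, there are at most $p^s(2\Delta+1)^L$ lists of at most $s$ cycles with total length at most $L$.*

*(b) Let $Z$ be a set of $q$ integers, and let $W\subseteq\mathbb R^k$ be an affine subspace of dimension at most $s$. At most $q^s$ points of $Z^k$ have distance less than $1/(2k+2)$ from $W$.*

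*Proof.* (a) Record a starting vertex for each cycle. For each traversed edge, record its index at the current vertex and whether it ends a cycle. Pad the list of vertices arbitrarily and the list of edge symbols with blanks.

(b) Let $s'=\dim W$. Write the direction space of $W$ as the column space of a $k\times s'$ matrix. Choose a set $I$ of $s'$ rows whose determinant has maximum absolute value. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$. Thus all $w,w'\in W$ satisfy
$$\|w-w'\|_\infty\le k\max_{i\in I}|w_i-w'_i|.$$
Suppose that two points of $Z^k$ agree on $I$ and lie within $\eta<1/(2k+2)$ of $W$. Then their distance is at most $2\eta k+2\eta<1$, so they are equal. ∎

**3.2 Arbitrary Runs.** We use the theorem of Erdős and Sachs [7] in the following form. For $\Delta\ge4$ and $g\ge3$, there is a $\Delta$-regular graph of girth at least $g$ with at most $\Delta^g$ vertices.

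THEOREM 3.2. *There is an instance with $\ell$-bit weights on which every run makes $\Omega(A)$ visits.*

*Proof.* Let $\Delta=2\lfloor D\rfloor$, so that $\max\{4,D\}\le\Delta\le2D\le n/2$. Let $g_0=\lfloor\log(n/2)/\log\Delta\rfloor$. If $g_0>4$, take the bipartite double cover of an Erdős–Sachs graph with parameters $\Delta$ and $g_0$. Otherwise take $K_{\Delta,\Delta}$. In both cases the graph has at most $n$ vertices.

Let $G$ consist of as many disjoint copies of this graph as fit on $n$ vertices. It has $M$ edges with $m/4\le M\le m$, cycle rank $r\ge M/2$, and girth
$$g\ge\max\{4,g_0\}=\Omega(\log n/\log D).$$

The weights $x\equiv1/2$ have integral degrees and require $M$ visits. This settles the case $\ell<4$. Replacing a larger $\ell$ by $\lfloor\log n\rfloor$ changes $A$ only by a constant factor. So assume $4\le\ell\le\log n$, and put $q=2^\ell$.

There are at least $q^r$ instances on $G$ with $\ell$-bit weights in $[0,1)$. To see this, choose the weights outside a rooted spanning forest freely. Then choose the forest weights, from the leaves upwards, to make the degree of every non-root integral. The roots get integral degrees too, because in each component the degrees on the two sides have the same sum.

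Suppose that each of these instances has a run with at most $L$ visits. Such a run has at most $s=L/g$ steps. If it ends in $y\in\{0,1\}^E$, then $qx$ lies in $qy+\operatorname{span}\{\chi_C: C\text{ is used}\}$. Lemma 3.1 gives
$$q^r\le2^M\cdot n^s(2\Delta+1)^L\cdot q^s.$$
Taking logarithms, we obtain
$$\frac{\ell M}4\le\ell r-M\le L\Big(\log(2\Delta+1)+\frac{2\log n}g\Big)=O(L\log D).$$
Hence some instance needs $\Omega(m\ell/\log D)$ visits. The harder of this instance and $x\equiv1/2$ proves the theorem. ∎

**3.3 Unbiased and Monotone Rounding.** We now turn to the term $B$. The graph is a cycle with chords on several scales, inserted by the greedy method of [7]. Related graphs serve as hard instances for greedy online Steiner forest algorithms; see [2, 10]. In that problem an adversary dictates the order of the requests. A rounding algorithm may work in any order and mix the scales, so here the weights have to keep the scales apart.

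THEOREM 3.3. *Let $\ell\ge10\log n$. There are a bipartite graph with at most $n$ vertices and maximum degree three, a fractional perfect matching $x$ in it with $\ell$-bit weights, and a vector $c\ge0$ with the following properties.*

*(a) Every $c$-monotone run makes $\Omega(B)$ visits.*

*(b) Every unbiased algorithm makes $\Omega(B)$ visits with probability at least $1-4/n$.*

*Proof.* Let $N=2^h$ be the largest power of two with $2N\le n$, and assume $h\ge16$. Put
$$J=\min\{\lfloor h/2\rfloor,\lfloor\ell/(10h)\rfloor\}\ge1.$$
Then $NhJ=\Omega(B)$. The *levels* are the integers $j$ with $h-J<j\le h$. Each level exceeds $h/2$.

**The chords.** Place *sites* $0,\dots,N-1$ around a circle. Let $S_j$ be the set of the $2^j$ sites that are divisible by $2^{h-j}$. For each level $j$, in increasing order, we choose a matching $F_j$ of $k_j=2^{j-3}$ *chords* on $S_j\setminus S_{j-1}$. All chords together then form a matching.

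Let $K_j$ be the graph on $S_j$ consisting of the chords of levels at most $j$ and of *ring edges* between cyclically consecutive sites of $S_j$. Its maximum degree is three.

We insert the chords of $F_j$ into $K_j$ one at a time. Before each insertion, more than $2^{j-2}$ of the $2^{j-1}$ sites of $S_j\setminus S_{j-1}$ are unmatched. Pick one of them, $u$. At most $3\cdot2^{j-4}<2^{j-2}$ sites are within distance $j-4$ of $u$ in the current graph. So we can join $u$ to an unmatched site of $S_j\setminus S_{j-1}$ at distance at least $j-3$. By considering the chord of a cycle that was inserted last, we see that
$$\text{every cycle of }K_j\text{ that meets }F_j\text{ has at least }j-2\text{ edges.}\tag{4}$$

**The graph.** Let $H$ be the cycle on the vertices $0,\dots,2N-1$. Obtain $G$ from $H$ by adding one edge $\{2u,2v+1\}$ for each chord $uv$ with $u<v$. We identify this edge with the chord. The graph $G$ is simple and bipartite, has maximum degree three, and contains fewer than $N/4$ chords.

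The *level* of a cycle $C\ne H$ of $G$, and of a step on it, is the largest level of a chord on $C$. The subgraph formed by $H$ and the chords of levels at most $j$ is a subdivision of $K_j$. In it, each ring edge has become a path with at least $2\cdot2^{h-j}-1\ge2^{h-j}$ edges.

A cycle $C$ of level $j$ therefore corresponds to a cycle of $K_j$ that meets $F_j$. Let $|C|_j$ be the length of the latter. At least half of its edges are ring edges, because the chords form a matching. Hence
$$|C|\ge2^{h-j-1}|C|_j.\tag{5}$$

**The weights.** Let $q=N^5$ and $L_j=k_j(j-2)/2$. Call a list of cycles of level $j$ *short* if their values $|C|_j$ sum to at most $L_j$. We claim that there is a vector $a^{(j)}\in\{1,\dots,q\}^{F_j}$ such that every short list $\mathcal C$ satisfies
$$\operatorname{dist}\big(a^{(j)},\ \operatorname{span}\{\chi_C|_{F_j}:C\in\mathcal C\}\big)>1/N.\tag{6}$$

By (4), a short list has at most $k_j/2$ cycles. Lemma 3.1(a), applied to $K_j$, bounds the number of short lists by $N^{k_j/2}7^{L_j}\le N^{2k_j}$. Since $k_j\le N/8$, we have $1/N<1/(2k_j+2)$. So by Lemma 3.1(b), each list rules out at most $q^{k_j/2}=N^{2.5k_j}$ vectors. In total, at most $N^{4.5k_j}$ of the $N^{5k_j}$ vectors are ruled out, which proves the claim.

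Define the scales $\mu_j=N^{-10(j-h+J)}$. Thus $\mu_j\le N^{-10}$ for every level, and $\mu_{j+1}=N^{-10}\mu_j$. For a chord $e$, let $C_e$ be a cycle formed by $e$ and an arc of $H$, signed so that $\chi_{C_e}$ is $+1$ on $e$. Set
$$x=\tfrac12\mathbf 1_H+\sum_j\sum_{e\in F_j}\mu_j\,a^{(j)}_e\,\chi_{C_e}.$$
On $F_j$, the vector $x$ equals $\mu_ja^{(j)}$. The chord weights sum to at most $Nq\cdot N^{-10}=N^{-4}$, so $x\in(0,1)^E$. All degrees equal one, and the weights have $10hJ\le\ell$ bits.

**Tame runs.** Let $c_e=1/(q\mu_j)$ for $e\in F_j$, and let $c_e=0$ on $H$. Then $c\cdot x\le N$. Call a run *tame* if $c\cdot z\le N^2$ holds throughout.

Every $c$-monotone run is tame. For an unbiased algorithm, $c\cdot z$ is a nonnegative martingale. By the maximal inequality, the probability that it ever exceeds $N^2$ is at most $1/N\le4/n$. It thus suffices to show that every tame run makes at least $NhJ/128$ visits.

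Fix a tame run. We may assume that it has at most $N^2$ steps, since otherwise we are done. At all times, each chord of level $j$ has weight at most $N^2q\mu_j=N^7\mu_j<1$. This has two consequences. Every chord ends with weight zero, and every step of level $j$ has $|\varepsilon|\le N^7\mu_j$.

Now fix a level $j$. The total change of the weights on $F_j$ is $-\mu_ja^{(j)}$. Steps on $H$ and steps of lower level do not touch $F_j$. All steps of higher level together change any weight by at most
$$N^2\cdot N^7\mu_{j+1}=\mu_j/N.$$
Dividing by $\mu_j$, we find that $a^{(j)}$ is within $1/N$ of the span of the vectors $\chi_C|_{F_j}$, where $C$ ranges over the cycles of level $j$ in the run. By (6), the list of these cycles is not short. By (5), the steps of level $j$ make at least
$$2^{h-j-1}L_j=\frac{N(j-2)}{32}\ge\frac{Nh}{128}$$
visits. No step has two levels, so summing over the $J$ levels completes the proof. ∎

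If $\ell<10\log n$, then $B\le10n\min\{\ell,\log n\}\le10A$, since $\log D\le D$. In this case Theorem 3.2 already gives $\Omega(A+B)$. Otherwise we take the instance of Theorem 3.2 or that of Theorem 3.3, according to which of $A$ and $B$ is larger. This yields the counterpart of Theorem 2.2.

THEOREM 3.4. *For $2n\le m\le n^2/4$ and $1\le\ell\le\infty$, there are an instance with $\ell$-bit weights and a vector $c$ such that every $c$-monotone run makes $\Omega(A+B)$ visits, and every unbiased algorithm does so with probability at least $1-4/n$.*

**3.4 The Hybrid Approach.** The hybrid algorithm of [6] finds the last binary position in which some weight has a one. It chooses a cycle among the edges with a one in this position, and makes the unbiased choice between the two extreme values of $\varepsilon$. This restriction on the cycles can exclude all short ones.

PROPOSITION 3.5. *For $\ell\ge4$, there is an instance with $\ell$-bit weights on which the randomized hybrid algorithm makes $\Omega(n\min\{\ell,m\})$ visits with probability at least $2/3$, however it selects its cycles.*

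*Proof.* Let $N=\lfloor n/2\rfloor$, and let $H$ be a cycle of length $2N$. At least $N^2/4$ pairs of its vertices have an odd distance that is at least $N/2$. Add
$$t=\min\{\ell-3,\ m-2N,\ \lfloor N^2/4\rfloor\}=\Omega(\min\{\ell,m\})$$
such pairs as chords $e_1,\dots,e_t$. Let $C_i$ consist of $e_i$ and an arc of $H$, with sign $+1$ on $e_i$. Define
$$x^{(s)}=\tfrac12\mathbf 1_H+\sum_{i=1}^s2^{-i-3}\chi_{C_i},$$
and start from $x^{(t)}$.

For $s\ge1$, the edges of $x^{(s)}$ with a one in the last position are exactly those of $C_s$. So the algorithm must use this cycle. All weights on $H$ lie in $[3/8,5/8]$, so the extreme values are $\varepsilon_1=-2^{-s-3}$ and $\varepsilon_2\ge3/8$. The algorithm thus moves to $x^{(s-1)}$ except with probability at most $2^{-s}/3$. With probability at least $2/3$ it uses all of $C_t,\dots,C_1$, and then it makes at least $tN/2$ visits. ∎

For $\ell\ge m$, the bound $O(mn)$ of [6] is therefore attained. Every hybrid run is also a run of the edge-based approach. So the same bound in [9] cannot be improved without a rule for choosing the cycles.

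## 4 Rounding with Unrestricted Steps

Theorem 3.3 relies on the light chords staying light. We now show that the term $B$ disappears if an algorithm may deliberately move weights away from $0$ and $1$. Thus Theorem 3.2 is tight, and Theorem 3.3 does not extend to arbitrary runs.

We use a theorem of Rizzi [14] on weakly fundamental cycle bases; see also [12, Theorem 4.4]. In a graph with $k\ge2$ edges there are cycles $C_1,\dots,C_r$ of total length $O(k\log k)$ and edges $e_i\in C_i$ with two properties: $e_i$ lies on no $C_j$ with $j>i$, and deleting $e_1,\dots,e_r$ leaves a forest.

THEOREM 4.1. *Every instance with $\ell$-bit weights has a run with $O(A)$ visits.*

*Proof.* For $\ell\le\log n$ this is (3). Otherwise $A\ge n\log n$, and by (1) we can spend $O(A)$ visits to reach a vector $z$ with $k<2n$ fractional edges. It suffices to finish with $O(k\log k)$ visits. Delete the integral edges. If any edge remains, then $k\ge4$. Let $Q$ be the power of two with $k\le Q<2k$, and put $\lambda=1/(2Q^2)$.

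**An inward direction.** Direct each edge with $z_e<1/k$ from $V_1$ to $V_2$, and each edge with $z_e>1-1/k$ from $V_2$ to $V_1$. The other edges may be traversed in both directions. We claim that every directed edge lies on a cycle that respects these directions.

Suppose not, and let $U$ be the set of vertices reachable from the head of an edge that violates the claim. The cut defined by $U$ is nonempty, and all of its edges are directed into $U$. Consider the integer
$$\sum_{v\in U\cap V_2}d_z(v)-\sum_{v\in U\cap V_1}d_z(v).$$
Modulo one, it equals the sum of $\min\{z_e,1-z_e\}$ over the cut. That sum lies strictly between $0$ and $1$, a contradiction.

For each directed edge take such a cycle $C$, with sign $+1$ on the edges traversed from $V_1$ to $V_2$. Let $w$ be the sum of these vectors $\chi_C$. Then $w$ is integral, all its degrees are zero, and $|w_e|\le Q$. Moreover, $w_e\ge1$ if $z_e<1/k$, and $w_e\le-1$ if $z_e>1-1/k$.

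**Moving inward.** The cycles defining $w$ may be long, so we build $w$ by running the bit-wise approach backwards. Apply bit rounds with $u=1,2,\dots,Q/2$ to $w$. The result has entries in $\{0,\pm Q\}$ and degrees zero. It is therefore a sum of vectors $\pm Q\chi_C$ on edge-disjoint cycles, which we subtract one at a time. This takes $w$ to zero with at most $k(1+\log Q)$ visits. On the way, each entry stays between $0$ and $Q\operatorname{sign}(w_e)$.

Reverse this sequence, scale it by $\lambda$, and apply it to $z$. Each weight stays within $\lambda Q\le1/(2k)$ of its value in $z$. The weight of a directed edge never gets closer to its nearest integer than it was in $z$. So all steps are feasible. They lead to $z+\lambda w$, whose entries lie in $[\lambda,1-\lambda]$.

**Shortening the weights.** Let $\eta=\lambda/Q=1/(2Q^3)$, and take the cycles of Rizzi's theorem. For $i=1,\dots,r$, make the weight of $e_i$ a multiple of $\eta$ by a step on $C_i$ with $|\varepsilon|<\eta$. Later steps leave this weight unchanged. Each weight moves by less than $k\eta\le\lambda$ in total, so the steps are feasible. They make $O(k\log k)$ visits.

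The other edges form a forest, and all degrees are integral. By induction from the leaves, the weights of the forest edges are now multiples of $\eta$ as well. A further $\log(1/\eta)=O(\log k)$ bit rounds complete the run. ∎
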